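\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsfonts, amsthm, geometry, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\DL}{DL}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Closing the Communication Gap in Private Federated Learning: \\
The Optimal Modulus for Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In federated learning with secure aggregation, each of \(n\) clients sends one element of a finite abelian group, and the server sees only the sum. This work determines how large the group must be to estimate the mean of vectors in the unit ball of \(\R^d\) under \(\frac12\eps^2\)-concentrated differential privacy, with the mean squared error \(D=d/(n\eps)^2\le 1\) of the central Gaussian mechanism. The optimal message has \(d\log_2 M+\mathcal{O}(d)\) bits, where
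\[
M=\min\Big\{\sqrt{\eps^2n^3/d},\ \eps^2n^2/d\Big\}.
\]
The lower bound holds for every group and all encoders, even without privacy. The matching protocol comes within any fixed factor \(1+\eta\) of the Gaussian error. It uses an infinitely divisible integer noise under which randomized rounding does not inflate sensitivity. For the groups \(\Z_m^d\), the optimal modulus is \(M\) up to a factor \(\mathcal{O}(\sqrt{\ln(e/D)})\). This answers a question of Kairouz, Liu and Steinke: their modulus is optimal up to logarithms when \(d\le n\eps^2\), and it is polynomially too large when \(d/(n\eps^2)\) grows polynomially. For \(1\le D\le d\), estimation with small bias costs \(\Theta(n^2\eps^2)\) bits, with no logarithmic factor.
\end{abstract}

\tableofcontents

\section{Introduction}

Private federated learning has relied on secure aggregation since the protocol of \cite{Bonawitz2017}, which lets a server compute a modular sum of client messages without seeing any one of them. The task in each training round is to estimate the mean \(\bar x\) of \(n\) model updates of Euclidean norm at most one. A trusted server would add Gaussian noise and obtain \(\frac12\eps^2\)-concentrated differential privacy \cite{Bun2016} with mean squared error
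\begin{equation}\label{eq:D}
D=\frac{d}{n^2\eps^2}.
\end{equation}

Under secure aggregation the clients must round their updates, add integer noise, and reduce modulo some number \(m\). Each coordinate then costs \(\log_2 m\) bits. Binomial \cite{Agarwal2018}, discrete Gaussian \cite{Kairouz2021}, Skellam \cite{Agarwal2021,Bao2022} and Poisson binomial \cite{Chen2022b} mechanisms have been designed for this purpose, and rounded Gaussian noise is studied in \cite{Rounding2027}. The dithered Gaussian mechanism \cite{Kalinin2026} inherits the Gaussian privacy guarantee, but it is not additive, and its authors leave its use with secure aggregation open.

The closest earlier works are \cite{Kairouz2021} and \cite{Chen2022a}. Kairouz, Liu and Steinke \cite{Kairouz2021} reach error \(\mathcal{O}(D)\) over \(\Z_m^d\) with
\begin{equation}\label{eq:KLS}
m=\widetilde{\mathcal{O}}\left(n+\sqrt{\frac{\eps^2n^3}{d}}+\frac{\sqrt d}{\eps}\right).
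\end{equation}
They ask for a lower bound on \(m\) that would confirm this order or point to a better mechanism. Chen, Choquette-Choo, Kairouz and Suresh \cite{Chen2022a} show that the number of bits per client is \(\min\{d,n^2\eps^2\}\) up to logarithmic factors. The modulus is exponential in the number of bits per coordinate, so these factors leave it undetermined.

Three obstacles stand in the way of a sharp answer:
\begin{itemize}
\item \textbf{Counting Bounds:} Counting the possible outputs of the server gives only \(m\gtrsim D^{-1/2}\). This argument applies equally to a single client, so it cannot detect any cost of aggregation.
\item \textbf{Rounding and Sensitivity:} On a coarse grid, a rounded update can be much longer than the original one. An analysis that charges for this length forces a fine grid and a large modulus.
\item \textbf{High R\'enyi Orders:} Random sparsification amplifies privacy when the server is trusted \cite{Chen2023}, but concentrated differential privacy is in general not amplified by sampling \cite{Bun2018}.
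\end{itemize}

We remove these obstacles with the following results:
\begin{itemize}
\item If a protocol has error \(D\), then the sum of the messages of \(k\) randomly chosen clients determines their own mean with error \(2nD/k\). Applying this at every dyadic scale of \(k\) gives \(|G|^{1/d}\gtrsim\min\{\sqrt{n/D},1/D\}\) for every abelian group \(G\).
\item Skellam noise with a small discrete Laplace component defines a lattice kernel \(\Phi\) whose \emph{real} translates satisfy the Gaussian R\'enyi bound at all orders, up to a factor arbitrarily close to one.
\item The resulting protocol matches the lower bound up to a constant number of bits per coordinate. Its privacy degrades under collusion at the same rate as that of Gaussian noise shared equally among the clients.
\end{itemize}

Thus the middle term of \eqref{eq:KLS} is necessary when \(d\le n\eps^2\). In higher dimension the right order is \(\eps^2n^2/d\), which is smaller than \(n\). The proofs use several classical tools: H\'ajek's projection \cite{Hajek1968}, negative binomial shares of Laplace noise \cite{Goryczka2017,Balle2020}, and the recovery of a sum from a linear hash \cite{Korner1979,Krithivasan2009}.

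\section{Mathematical Foundations of Secure Aggregation and Lattice Kernels}

We write \(\|\cdot\|\) for the Euclidean norm, \(\B^d\) for the closed unit ball, and \(\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}\). The letters \(c,C\) denote positive absolute constants, and \(C_\eta\) depends only on \(\eta\). Entropy and mutual information are measured in bits.

\begin{definition}[Aggregation Protocol]
A \textbf{protocol} consists of a finite abelian group \(G\), independent random seeds \(\omega_0\) (public) and \(\omega_1,\dots,\omega_n\) (private), measurable encoders \(e_1,\dots,e_n\) with values in \(G\), and a measurable decoder. On inputs \(x_1,\dots,x_n\in\B^d\) with mean \(\bar x\), it computes
\begin{equation}
Y=\sum_{i=1}^n e_i(x_i,\omega_0,\omega_i),\qquad \hat x=\dec(Y,\omega_0)\in\R^d .
\end{equation}
Its \textbf{error} is the supremum of \(\E\|\hat x-\bar x\|^2\) over all inputs, its \textbf{bias} is the supremum of \(\|\E\hat x-\bar x\|\), and its \textbf{cost} is \(\log_2|G|\).
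\end{definition}

As in \cite{Kairouz2021,Chen2022a}, secure aggregation is treated as an ideal operation that is used once. Public randomness and cryptographic setup are not charged.

For \(\alpha>1\), let \(\Ren_\alpha(P\|P')=\frac1{\alpha-1}\ln\E_{P'}[(dP/dP')^\alpha]\) be the R\'enyi divergence. It is additive over independent coordinates and does not increase under randomized post-processing \cite{Bun2016}.

\begin{definition}[Privacy]
Two input tuples are \textbf{neighbors} if one arises from the other by replacing one vector with \(0\). For \(\Hon\subseteq\{1,\dots,n\}\), let \(Y_\Hon\) be the sum of the messages of the clients in \(\Hon\). A protocol is \textbf{\(\eps\)-private for \(\Hon\)} if the laws \(P,P'\) of \((\omega_0,Y_\Hon)\) under any two neighbors satisfy
\begin{equation}
\Ren_\alpha(P\|P')\le\frac{\alpha\eps^2}{2}\qquad\text{for all }\alpha>1.
\end{equation}
It is \textbf{\(\eps\)-private} if this holds for \(\Hon=\{1,\dots,n\}\).
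\end{definition}

This is \(\frac12\eps^2\)-concentrated differential privacy against a server that colludes with all clients outside \(\Hon\). The next lemma is the calculation behind group privacy in \cite{Bun2016}.

\begin{lemma}[Triangle Inequality]\label{lem:triangle}
Let \(P,P',P''\) be positive probability mass functions on \(\Z\), and let \(u,w>0\). If \(\Ren_\alpha(P\|P')\le\alpha u^2\) and \(\Ren_\alpha(P'\|P'')\le\alpha w^2\) for all \(\alpha>1\), then \(\Ren_\alpha(P\|P'')\le\alpha(u+w)^2\) for all \(\alpha>1\).
\end{lemma}

\begin{proof}
Apply H\"older's inequality with exponents \(1+t\) and \(1+1/t\) to
\[
\sum_k P(k)^\alpha P''(k)^{1-\alpha}=\E_{P'}\big[(P/P')^\alpha(P'/P'')^{\alpha-1}\big].
\]
Using the hypotheses at the orders \((1+t)\alpha\) and \(1+(1+1/t)(\alpha-1)\), we get
\begin{equation}
(\alpha-1)\Ren_\alpha(P\|P'')\le\alpha(\alpha-1)(u^2+w^2)+t\alpha^2u^2+\frac{(\alpha-1)^2w^2}{t}.
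\end{equation}
The choice \(t=(\alpha-1)w/(\alpha u)\) gives the claim.
\end{proof}

\begin{definition}[Skellam--Laplace Kernel]\label{def:kernel}
Let \(\Sk(\mu)\) be the law of the difference of two independent Poisson variables of mean \(\mu/2\). Let \(\DL(a)\) be the law on \(\Z\) proportional to \(e^{-a|k|}\). If \(W\) is the sum of independent variables with these two laws, set
\begin{equation}
\Phi(t)=\sum_{k\in\Z}\Pr(W=k)\,(1-|t-k|)_+,\qquad P_z(k)=\Phi(k-z)\quad(z\in\R,\ k\in\Z).
\end{equation}
The \textbf{randomized rounding} \(\lfloor z\rceil\) of a real number \(z\) equals the integer \(j\) with probability \((1-|z-j|)_+\). Vectors are rounded independently in each coordinate.
\end{definition}

The variable \(\lfloor z\rceil\) has mean \(z\) and variance at most \(\min\{1/4,|z|\}\). We write \(\E_z\) for expectation under \(P_z\).

\begin{lemma}[Normalization and Unit Shifts]\label{lem:unit}
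The kernel \(\Phi\) is positive and even, and \(P_z\) is the law of the independent sum \(\lfloor z\rceil+W\). The function \(\lambda=\ln(P_1/P_0)\) satisfies
\begin{equation}\label{eq:unit}
|\lambda|\le a,\qquad -\E_0\lambda\le\frac2\mu,\qquad
\E_0e^{r\lambda}\le\exp\left(\frac{(r-1)(r+2)}{2\mu}\right)\quad(r=1,2,\dots).
\end{equation}
\end{lemma}

\begin{proof}
The first sentence follows from the convolution formula. Consecutive masses of \(\DL(a)\) have ratio in \([e^{-a},e^a]\). Convolution preserves this property, so \(|\lambda|\le a\).

Let \(q\) be the mass function of \(\Sk(\mu)\), and put \(u_k=\ln(q(k-1)/q(k))\). A convolution of log-concave laws on \(\Z\) is log-concave \cite{Keilson1971}, so \(u_k\le u_{k+1}\). The identity \(\E[Nf(N)]=\frac\mu2\E f(N+1)\), applied to each of the two Poisson variables, gives \(kq(k)=\frac\mu2(q(k-1)-q(k+1))\). Hence
\begin{equation}
2\sinh u_k\le e^{u_k}-e^{-u_{k+1}}=\frac{2k}{\mu}\le2\sinh u_{k+1}.
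\end{equation}
This yields \(\arsinh((k-1)/\mu)\le u_k\le\arsinh(k/\mu)\), a classical bound on ratios of Bessel functions \cite{Amos1974}. Such bounds also underlie the privacy analysis in \cite{Agarwal2021}. Since \(\arsinh\) is \(1\)-Lipschitz, \(u_k-u_{k-j}\le(j+1)/\mu\) for \(j\ge1\). Therefore
\begin{equation}
q(k)e^{ru_k}=q(k-r)\exp\left(\sum_{j=1}^{r-1}(u_k-u_{k-j})\right)
\le q(k-r)\exp\left(\frac{(r-1)(r+2)}{2\mu}\right).
\end{equation}
Summing over \(k\) proves the last bound in \eqref{eq:unit} for Skellam noise alone. Adding the Laplace variable is post-processing, so the bound holds for \(W\).

Finally, the reflection \(k\mapsto1-k\) exchanges \(P_0\) and \(P_1\), so \(\E_0e^{-\lambda}=\E_0e^{2\lambda}\le e^{2/\mu}\). Jensen's inequality gives \(-\E_0\lambda\le2/\mu\).
\end{proof}

\section{Main Results}

For \(D>0\), define
\begin{equation}\label{eq:M}
M(n,D)=\min\left\{\sqrt{\frac nD},\ \frac1D\right\}.
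\end{equation}
In the first two subsections \(D\) is arbitrary, and no privacy is assumed.

\subsection{Partial Sums}

Fix a protocol with error at most \(D\). Let \(\pi\) be a uniformly random permutation of the clients, independent of the seeds, and put
\begin{equation}
\omega=(\omega_0,\dots,\omega_n,\pi),\qquad f_i(x,\omega)=e_{\pi(i)}(x,\omega_0,\omega_{\pi(i)}).
\end{equation}
Neither the mean nor the group sum depends on the order of its terms. Hence the decoder applied to \(\sum_if_i(x_i,\omega)\) still has error at most \(D\). Given \(\omega\), all messages are deterministic functions of the inputs.

\begin{theorem}[Decoding of Partial Sums]\label{thm:partial}
Let \(1\le k\le n\). Let \(X_1,\dots,X_k\in\B^d\) have an arbitrary joint law and be independent of \(\omega\), and put \(Y_{[k]}=\sum_{i\le k}f_i(X_i,\omega)\). Then there is a function \(\psi\) such that
\begin{equation}
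\E\left\|\psi(Y_{[k]},\omega)-\frac1k\sum_{i=1}^kX_i\right\|^2\le\frac{2nD}{k}.
\end{equation}
\end{theorem}

\begin{proof}
Form \(g=\lfloor n/k\rfloor\ge n/(2k)\) blocks of \(k\) consecutive clients. Give the blocks independent copies \(\mathbf X^1,\dots,\mathbf X^g\) of \((X_1,\dots,X_k)\), and give the remaining clients the input \(0\). Let \(S^b\) be the sum of the inputs of block \(b\), and \(Y^b\) the sum of its messages. Define
\begin{equation}
Z=n\hat x-\sum_{b=1}^gS^b,\qquad Z_b=\E[Z\mid\mathbf X^b,\omega]-\E[Z\mid\omega].
\end{equation}
Given \(\omega\), the vectors \(Z_b\) are independent and centered. Also \(\E\langle Z,Z_b\rangle=\E\|Z_b\|^2\). Expanding \(\E\|Z-\sum_bZ_b\|^2\ge0\) gives H\'ajek's inequality
\begin{equation}
\sum_{b=1}^g\E\|Z_b\|^2\le\E\|Z\|^2\le n^2D.
\end{equation}
Thus some block \(b\) has \(\E\|Z_b\|^2\le2knD\).

The estimate \(\hat x\) depends on \(\mathbf X^b\) only through \(Y^b\), and the other blocks are independent of \(\mathbf X^b\) given \(\omega\). So \(\E[n\hat x\mid\mathbf X^b,\omega]\) is a function of \((Y^b,\omega)\). Absorbing the terms that depend only on \(\omega\), we can write
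\begin{equation}
Z_b=\psi_b(Y^b,\omega)-S^b
\end{equation}
for some function \(\psi_b\).

It remains to pass to the first block. Let \(\tau\) be the permutation that exchanges blocks \(1\) and \(b\), keeping the order within each. Let \(\omega'\) be \(\omega\) with \(\pi\) replaced by \(\pi\circ\tau\). Then \((S^1,Y^1,\omega')\) has the same law as \((S^b,Y^b,\omega)\). The function \(\psi(y,\omega)=\psi_b(y,\omega')/k\) has the required error.
\end{proof}

\subsection{The Size of the Group}

\begin{theorem}[Communication Lower Bound]\label{thm:lower}
For all \(n,d\ge1\) and \(D>0\), every protocol with error at most \(D\) satisfies
\begin{equation}
\log_2|G|\ge d\log_2M(n,D)-Cd .
\end{equation}
\end{theorem}

\begin{proof}
If \(D\ge1\), then \(M(n,D)\le1\) and there is nothing to prove. Let \(D<1\), and set
\begin{equation}
k_0=\lceil nD\rceil\le n,\qquad J=\lfloor\log_2(n/k_0)\rfloor,\qquad k_l=2^lk_0\quad(0\le l\le J).
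\end{equation}
Choose \(V_0\) uniformly from \([0,1]^d\) and \(V_1,\dots,V_J\) uniformly from \(\{0,1\}^d\), independently of each other and of \(\omega\). Clients \(1,\dots,k_0\) all hold \(V_0/\sqrt d\). For \(l\ge1\), clients \(k_{l-1}+1,\dots,k_l\) all hold \(V_l/\sqrt d\). The remaining clients hold \(0\).

The mean of the first \(k_l\) inputs is \(U_l/\sqrt d\), where
\begin{equation}
U_0=V_0,\qquad U_l=\tfrac12(U_{l-1}+V_l).
\end{equation}
By induction, \(U_l\) is uniform on \([0,1]^d\). For \(l\ge1\), its leading binary digits are \(V_l\): almost surely \(V_{l,j}=\one\{U_{l,j}\ge1/2\}\) for each coordinate \(j\). Theorem~\ref{thm:partial} gives functions \(\hat U_l\) of \((Y_{[k_l]},\omega)\) with
\begin{equation}\label{eq:tau}
\frac1d\,\E\|\hat U_l-U_l\|^2\le\delta_l:=\frac{2nD}{k_l}\le2^{1-l}.
\end{equation}

Let \(Y\) be the sum of all messages, and write \(V_{>l}=(V_{l+1},\dots,V_J)\). Given \((V_{>l},\omega)\), the elements \(Y\) and \(Y_{[k_l]}\) differ by a known element of \(G\), so each determines the other. Moreover, \(V_{>l}\) is independent of \((V_l,Y_{[k_l]},\omega)\), and \(V_l\) is independent of \(\omega\). The chain rule and data processing give
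\begin{equation}\label{eq:chain}
\begin{aligned}
\log_2|G|&\ge I(V_0,\dots,V_J;Y\mid\omega)=\sum_{l=0}^JI(V_l;Y\mid V_{>l},\omega)\\
&=\sum_{l=0}^JI(V_l;Y_{[k_l]},\omega)\ge\sum_{l=0}^JI(V_l;\hat U_l).
\end{aligned}
\end{equation}

\paragraph{Case 1: \(l=0\).}
The vector \(V_0\) has differential entropy zero. The Gaussian law maximizes differential entropy for a given second moment \cite{Cover2006}, so \eqref{eq:tau} implies
\begin{equation}
I(V_0;\hat U_0)\ge-\frac d2\log_2(2\pi e\,\delta_0)\ge\frac d2\log_2\frac{k_0}{nD}-Cd.
\end{equation}

\paragraph{Case 2: \(l\ge1\).}
Guess \(V_{l,j}\) by \(\one\{\hat U_{l,j}\ge1/2\}\). For any \(t>0\), a wrong guess implies \(|U_{l,j}-1/2|\le t\) or \(|\hat U_{l,j}-U_{l,j}|>t\). The probability of a wrong guess, averaged over \(j\), is therefore at most \(2t+\delta_l/t^2\). For \(t=\delta_l^{1/3}\) this equals \(3\delta_l^{1/3}\). Let \(h_2\) be the binary entropy function. Subadditivity of entropy, Fano's inequality in each coordinate, and concavity of \(h_2\) give
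\begin{equation}
I(V_l;\hat U_l)\ge d\,(1-\beta_l),\qquad
\beta_l=h_2\left(\min\left\{\tfrac12,\ 3\cdot2^{(1-l)/3}\right\}\right).
\end{equation}
Since \(\beta_l\le Cl\,2^{-l/3}\), the sum \(\sum_{l\ge1}\beta_l\) is a finite absolute constant.

\medskip
Inserting both cases into \eqref{eq:chain}, we obtain
\begin{equation}
\frac{\log_2|G|}{d}\ge J+\frac12\log_2\frac{k_0}{nD}-C\ge\frac12\log_2\frac{n}{k_0D}-C-1.
\end{equation}
Finally, \(k_0\le2\max\{1,nD\}\), so \(n/(k_0D)\ge M(n,D)^2/2\).
\end{proof}

\subsection{Real Translates of the Kernel}

\begin{theorem}[Gaussian Privacy Under Randomized Rounding]\label{thm:kernel}
Let \(0<a\le1/100\) and \(\mu\ge a^{-2}\). For all real \(z,z'\) and all \(\alpha>1\),
\begin{equation}\label{eq:kernel}
\Ren_\alpha(P_z\|P_{z'})\le e^{10\sqrt a}\,\frac{\alpha(z-z')^2}{2\mu}.
\end{equation}
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{eq:phi}
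\varphi(y)=e^y-1-y=y^2\int_0^1(1-s)e^{sy}\,ds .
\end{equation}
For each real \(y\), the function \(t\mapsto\varphi(ty)\) is nonnegative and nondecreasing on \([0,\infty)\). We first show that
\begin{equation}\label{eq:mgf}
\E_0\varphi(t\lambda)\le\exp\left(e^{9\sqrt a}\frac{t^2}{2\mu}\right)-1\qquad\text{for all }t\ge0.
\end{equation}
For an integer \(r\ge1\), Lemma~\ref{lem:unit} gives
\begin{equation}\label{eq:integer}
\E_0\varphi(r\lambda)\le\exp\left(\frac{(r-1)(r+2)}{2\mu}\right)-1+\frac{2r}\mu
\le\exp\left(\frac{r(r+5)}{2\mu}\right)-1.
\end{equation}
Put \(t_0=a^{-1/2}\).

\paragraph{Case 1: \(t\ge t_0\).}
For \(r=\lceil t\rceil\) we have \(r(r+5)\le(t+1)(t+6)\le e^{7\sqrt a}t^2\). By monotonicity and \eqref{eq:integer}, the bound \eqref{eq:mgf} holds even with \(7\) in place of \(9\).

\paragraph{Case 2: \(t<t_0\).}
Since \(|\lambda|\le a\), the integral in \eqref{eq:phi} shows that \(\varphi(t\lambda)\le(t/t_0)^2e^{\sqrt a}\varphi(t_0\lambda)\). Put \(y=e^{7\sqrt a}t_0^2/(2\mu)\). The hypotheses give \(y\le e^{0.7}a/2\le\sqrt a\). By Case 1 and \(e^y-1\le ye^y\),
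\begin{equation}
\E_0\varphi(t\lambda)\le\frac{t^2}{t_0^2}\,e^{\sqrt a}\,ye^y\le e^{9\sqrt a}\frac{t^2}{2\mu},
\end{equation}
which implies \eqref{eq:mgf}.

\paragraph{Shifts Within One Cell:}
Let \(0\le z'<z\le1\) and \(\Delta=z-z'\). For \(w\in[0,1]\) we have \(P_w=(1-w)P_0+wP_1\), so the pointwise ratio of any two of these mass functions lies in \([e^{-a},e^a]\). Put \(\xi=(P_1-P_0)/P_{z'}\). Then \(P_z/P_{z'}=1+\Delta\xi\) and \(\E_{z'}\xi=0\). From
\[
\lambda=\int_0^1\frac{P_1-P_0}{P_w}\,dw
\]
we see that \(\xi\) has the sign of \(\lambda\) and that \(|\xi|\le e^a|\lambda|\).

For \(s\in[0,1]\) we have \(1+s\Delta\xi=P_{z'+s\Delta}/P_{z'}\ge e^{-a}\), and hence \((1+s\Delta\xi)^{\alpha-2}\le e^ae^{s(\alpha-1)\Delta\xi}\). With \(t=e^a(\alpha-1)\Delta\), Taylor's formula gives
\begin{equation}
\begin{aligned}
(1+\Delta\xi)^\alpha-1-\alpha\Delta\xi
&=\alpha(\alpha-1)\Delta^2\xi^2\int_0^1(1-s)(1+s\Delta\xi)^{\alpha-2}\,ds\\
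&\le\frac{e^a\alpha}{\alpha-1}\,\varphi\big((\alpha-1)\Delta\xi\big)
\le\frac{e^a\alpha}{\alpha-1}\,\varphi(t\lambda).
\end{aligned}
\end{equation}
Take expectations under \(P_{z'}\), use \(P_{z'}\le e^aP_0\) on the right, and put \(\Gamma=e^{2a}\alpha/(\alpha-1)\ge1\). By \eqref{eq:mgf} and Bernoulli's inequality \(1+\Gamma(e^y-1)\le e^{\Gamma y}\),
\begin{equation}
\E_{z'}\left[\left(\frac{P_z}{P_{z'}}\right)^\alpha\right]\le1+\Gamma\,\E_0\varphi(t\lambda)
\le\exp\left(e^{4a+9\sqrt a}\,\frac{\alpha(\alpha-1)\Delta^2}{2\mu}\right).
\end{equation}
Since \(4a\le\sqrt a\), this proves \eqref{eq:kernel} for \(0\le z'<z\le1\).

\paragraph{Arbitrary Shifts:}
The reflection \(k\mapsto1-k\) sends \(P_w\) to \(P_{1-w}\), which covers the opposite order of \(z\) and \(z'\). Integer translations then cover any two points of one interval \([j,j+1]\). For general \(z\ne z'\), cut the segment between them at the integers and apply Lemma~\ref{lem:triangle} repeatedly. The lengths of the pieces add up to \(|z-z'|\).
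\end{proof}

Discrete Gaussian noise does not have this property. If \(W\) had masses proportional to \(e^{-k^2/(2\mu)}\), then \(P_z\ge zP_1\) would give \(\Ren_\alpha(P_z\|P_0)\ge\frac{\alpha}{2\mu}+\frac{\alpha}{\alpha-1}\ln z\) for \(0<z\le1\) and integers \(\alpha\ge2\). At high orders, every small shift would then cost as much as a unit shift. The bound \(|\lambda|\le a\), which comes from the Laplace component, prevents this.

\section{Privacy Under Collusion}

In this section and the next, \(\eta\in(0,1)\), \(D=d/(n\eps)^2\le1\) and \(M=M(n,D)\ge1\). Put \(a=(\eta/40)^2\), and let \(A\ge2/(\eta a^2)\) be a constant that will depend only on \(\eta\). Set
\begin{equation}
L=AM,\qquad\kappa=\frac{L\sqrt d}{n},\qquad v=L^2D,\qquad\mu=\left(1+\frac\eta2\right)v .
\end{equation}
These choices give
\begin{equation}\label{eq:parameters}
\frac{\kappa^2}{v}=\eps^2,\qquad v=A^2\min\{n,1/D\}\ge A^2 .
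\end{equation}

\begin{definition}[Client Encoder]\label{def:encoder}
The public seed is a uniformly random orthogonal \(d\times d\) matrix \(Q\). Given a group homomorphism \(\chi:\Z^d\to G\), client \(i\) sends \(\chi(T_i)\), where
\begin{equation}
T_i=\lfloor\kappa Qx_i\rceil+\sigma_i+N_i-N_i'\in\Z^d .
\end{equation}
The coordinates of \(\sigma_i\) have law \(\Sk(\mu/n)\). Those of \(N_i\) and \(N_i'\) are negative binomial with shape \(1/(\eta n)\), meaning that their generating function is
\[
s\longmapsto\left(\frac{1-e^{-a}}{1-e^{-a}s}\right)^{1/(\eta n)}.
\]
All noise coordinates and rounding decisions use independent private randomness.
\end{definition}

\begin{theorem}[Privacy of the Aggregate]\label{thm:privacy}
For every \(\chi\) and every \(\Hon\) with \(|\Hon|\ge\eta n\), these encoders are \(\eps\sqrt{n/|\Hon|}\)-private for \(\Hon\). In particular, they are \(\eps\)-private.
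\end{theorem}

\begin{proof}
Put \(\theta=|\Hon|/n\ge\eta\). In each coordinate, the Skellam shares of \(\Hon\) add up to a \(\Sk(\theta\mu)\) variable. The other shares add up to the difference of two independent negative binomial variables of shape \(\theta/\eta\ge1\). Each of these is distributed as a geometric variable plus an independent remainder, and the difference of the two geometric variables has law \(\DL(a)\).

Fix \(Q\), and let the input of a client \(i\in\Hon\) change from \(x_i\) to \(x_i'\). By the preceding paragraph, \(Y_\Hon\) is distributed as a post-processing of \(\lfloor\kappa Qx_i\rceil+\mathbf W\), and this post-processing does not depend on \(x_i\). Here \(\mathbf W\) has independent coordinates as in Definition~\ref{def:kernel}, with parameters \(\theta\mu\) and \(a\).

We have \(\theta\mu\ge\eta A^2\ge a^{-2}\) and \(e^{10\sqrt a}=e^{\eta/4}\le1+\eta/2\). Summing Theorem~\ref{thm:kernel} over the coordinates bounds the divergence of order \(\alpha\) by
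\begin{equation}
\left(1+\frac\eta2\right)\frac{\alpha\kappa^2\|x_i-x_i'\|^2}{2\theta\mu}
=\frac{\alpha\eps^2}{2\theta}\,\|x_i-x_i'\|^2 .
\end{equation}
This holds for every \(Q\), and hence for the joint law of \((Q,Y_\Hon)\). For neighbors, \(\|x_i-x_i'\|\le1\).
\end{proof}

\section{Accuracy After Modular Reduction}

\begin{theorem}[Gaussian Accuracy in a Small Group]\label{thm:accuracy}
If \(A\) is sufficiently large in terms of \(\eta\), there are a homomorphism \(\chi\) and a decoder for which the error is at most \((1+\eta)D\) and the bias is at most \(\eta\sqrt D\). The group may be taken to be either of the following:
\begin{enumerate}
\item \(G=\Z_p\), for a prime \(p\le(C_\eta M)^d\);
\item \(G=\Z_m^d\), with \(m\le C_\eta M\sqrt{\ln(e/D)}\).
\end{enumerate}
\end{theorem}

\begin{proof}
The server receives \(\chi(T)\), where
\begin{equation}
T=\sum_{i=1}^nT_i=s+\sigma+\zeta,\qquad s=n\kappa Q\bar x,\qquad\sigma=\sum_{i=1}^n\sigma_i .
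\end{equation}
The vector \(\zeta\) collects the rounding errors and the negative binomial terms. Both \(\sigma\) and \(\zeta\) are centered given \(Q\). Moreover,
\begin{equation}\label{eq:moments}
\|s\|\le L\sqrt d,\qquad\E\sigma_j^2=\mu,\qquad\E\sigma_j^4=3\mu^2+\mu\le9v^2,
\end{equation}
where from now on the subscript \(j\) denotes a coordinate.

Since \(\|\kappa Qx_i\|_1\le\kappa\sqrt d\), the total rounding variance is at most
\[
\min\{nd,\,n\kappa\sqrt d\}=d\min\{n,L\}\le dA\min\{n,1/D\}=\frac{dv}{A}.
\]
In each coordinate, the negative binomial terms have total variance
\[
\frac2\eta\cdot\frac{e^{-a}}{(1-e^{-a})^2}\le\frac{2}{\eta a^2}\le A\le\frac vA .
\]
Therefore
\begin{equation}\label{eq:zeta}
\E\|\zeta\|^2\le\frac{2dv}{A}.
\end{equation}

The longest of the vectors \(s,\sigma,\zeta\) has norm at least \(\|T\|/3\). Hence, for every \(R>0\),
\begin{equation}\label{eq:three}
\|T\|\,\one\{\|T\|\ge R\}\le3\|s\|\,\one\{\|s\|\ge R/3\}+\frac{9\|\sigma\|^2}{R}+3\|\zeta\|.
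\end{equation}
The same inequality holds for each single coordinate. For each of the two groups, we construct a function \(\hat T\) of \(\chi(T)\) such that
\begin{equation}\label{eq:wrap}
\|\hat T-T\|_{L^2}\le C\sqrt{dv/A}.
\end{equation}

\paragraph{Case 1: \(G=\Z_p\).}
Put \(R=AL\sqrt d\), and let \(N_0\) be the number of integer points of norm at most \(2R\). The unit cubes centered at these points lie in the ball of radius \(2R+\sqrt d/2\). The volume of \(\B^d\) is at most \((2\pi e/d)^{d/2}\), so \(N_0\le(CA^2M)^d\). The points on one axis show that \(N_0>2R\).

Choose a prime \(p\in[N_0,2N_0]\). Every nonzero integer point \(y\) of norm at most \(2R\) is nonzero modulo \(p\). A uniform vector \(h\in\Z_p^d\) therefore satisfies \(h\cdot y=0\) with probability \(1/p\). There are fewer than \(p\) such points, so some \(h\) satisfies none of these equations. For this \(h\), the map \(\chi(y)=h\cdot y\bmod p\) is injective on the integer points of norm at most \(R\).

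Let \(\hat T\) be the point of that set with image \(\chi(T)\), or \(0\) if there is none. Then \(\|\hat T-T\|\le2\|T\|\,\one\{\|T\|\ge R\}\). The first term on the right of \eqref{eq:three} vanishes because \(A>3\). By \eqref{eq:moments} and \eqref{eq:zeta},
\begin{equation}
\|\hat T-T\|_{L^2}\le\frac{54\,dv}{R}+6\sqrt{\frac{2dv}{A}} .
\end{equation}
Since \(dv/R=\sqrt{dvD}/A\) and \(D\le1\), this gives \eqref{eq:wrap}.

\paragraph{Case 2: \(G=\Z_m^d\).}
Put \(m=\lceil2AL\sqrt{\ln(e/D)}\rceil\) and \(R=m/2\ge AL\). Let \(\chi\) reduce each coordinate modulo \(m\), and let \(\hat T_j\) be the representative of \(T_j\) in \((-m/2,m/2]\). Then \(|\hat T_j-T_j|\le2|T_j|\,\one\{|T_j|\ge R\}\).

The vector \(s\) is uniform on a sphere of radius at most \(L\sqrt d\). The even moments of \(s_j\) are at most those of a centered Gaussian of variance \(L^2\), so \(\E s_j^4\le3L^4\) and \(\Pr(|s_j|\ge t)\le2e^{-t^2/(2L^2)}\). As \(A\ge6\), the Cauchy--Schwarz inequality gives
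\begin{equation}
\E\big[s_j^2\,\one\{|s_j|\ge R/3\}\big]\le\sqrt6\,L^2(D/e)^{A^2/36}\le\sqrt6\,v\,e^{-A^2/36}.
\end{equation}
Also \(\E\sigma_j^4/R^2\le9v/A^2\). Square the coordinate form of \eqref{eq:three}, sum over \(j\), and use \eqref{eq:zeta}. This gives \eqref{eq:wrap}.

\paragraph{Conclusion:}
In both cases the decoder outputs \(\hat x=Q^\top\hat T/(n\kappa)\), so that
\begin{equation}
\hat x-\bar x=\frac{Q^\top(\sigma+\zeta+\hat T-T)}{L\sqrt d},\qquad\frac{\sqrt{dv}}{L\sqrt d}=\sqrt D .
\end{equation}
From \eqref{eq:moments}, \eqref{eq:zeta} and \eqref{eq:wrap} we obtain
\begin{equation}
\|\hat x-\bar x\|_{L^2}\le\left(\sqrt{1+\frac\eta2}+\frac{C}{\sqrt A}\right)\sqrt D,
\qquad\|\E\hat x-\bar x\|\le C\sqrt{\frac DA}.
\end{equation}
Both claims follow once \(A\) is large enough in terms of \(\eta\).
\end{proof}

The decoder in Case 1 uses exhaustive search. The decoder in Case 2 needs only one lift per coordinate and one matrix--vector product.

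\section{Extension to the High-Noise Regime}

When \(D\ge1\), the constant estimate \(0\) already has error at most \(D\). The problem is then meaningful only with a constraint on the bias, as needed when estimates are averaged over training rounds. Following \cite{Chen2022a}, we use a random projection for the upper bound and a counting argument for the lower bound. Theorem~\ref{thm:accuracy} removes the logarithmic factors.

\begin{theorem}[Cost at High Noise]\label{thm:high}
Let \(1\le D=d/(n\eps)^2\le d\). Then:
\begin{enumerate}
\item For every \(\eta\in(0,1/4]\), some \(\eps\)-private protocol has bias at most \(\eta\), error at most \(C_\eta D\), and cost at most \(C_\eta n^2\eps^2\).
\item For every \(K\ge1\), each protocol with bias at most \(1/4\) and error at most \(KD\) has cost at least \(n^2\eps^2/(96K)\).
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, put \(k=\lfloor d/D\rfloor\) and \(b=4/\eta\). Let \(\Pi\) be \(\sqrt{d/k}\) times the first \(k\) rows of a public, uniformly random orthogonal matrix. Then
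\begin{equation}
\E\,\Pi^\top\Pi=I_d,\qquad\Pi\Pi^\top=\frac dk I_k,\qquad\E\|\Pi x\|^4\le3\|x\|^4 .
\end{equation}
Client \(i\) sets \(y_i=\Pi x_i/b\) if this vector lies in \(\B^k\), and \(y_i=0\) otherwise. Neighboring inputs remain neighbors.

The number \(D'=k/(n\eps)^2\) lies in \([1/2,1]\), so \(M(n,D')\le2\). Run the first protocol of Theorem~\ref{thm:accuracy} on \(y_1,\dots,y_n\) with fresh randomness and tolerance \(\eta/(2b)\). If it returns \(\hat y\), output \(\hat x=b\,\Pi^\top\hat y\). This is \(\eps\)-private by Theorem~\ref{thm:privacy}, and its cost is at most \(C_\eta k\le C_\eta n^2\eps^2\). Since \(\E\|\hat y\|^2\le6\) and \(d/k\le2D\), its error is at most \(24b^2D+2\).

We have \(\|by_i-\Pi x_i\|\le\|\Pi x_i\|^2/b\). For every unit vector \(w\), the Cauchy--Schwarz inequality and \(\E\|\Pi w\|^2=1\) therefore give
\begin{equation}
\langle w,\E\hat x-\bar x\rangle=\E\big\langle\Pi w,\ b\,\E[\hat y\mid\Pi]-\Pi\bar x\big\rangle
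\le\frac\eta2+\frac{\sqrt3}{b}\le\eta .
\end{equation}

For the second part, let all clients hold the same uniformly random \(X\in\B^d\). Put \(\gamma=\E\|X\|^2=d/(d+2)\ge1/3\). The assumptions give
\[
\E\langle\hat x,X\rangle\ge\gamma-\frac{\sqrt\gamma}{4}\ge\frac\gamma2,\qquad\E\|\hat x\|^2\le4KD .
\]
Taking \(t=\gamma/(8KD)\), we obtain
\begin{equation}\label{eq:shrink}
\E\|t\hat x-X\|^2\le\gamma-t\gamma+4KDt^2\le\gamma\left(1-\frac1{48KD}\right).
\end{equation}
Given \(\omega_0\), the vector \(t\hat x\) takes at most \(|G|\) values, so \(\Pr(\|t\hat x-X\|\le r)\le|G|r^d\). Hence
\begin{equation}
\E\|t\hat x-X\|^2\ge\int_0^{|G|^{-1/d}}2r\,(1-|G|r^d)\,dr=\gamma\,|G|^{-2/d}.
\end{equation}
Comparison with \eqref{eq:shrink} yields \(\log_2|G|\ge\ln|G|\ge d/(96KD)=n^2\eps^2/(96K)\).
\end{proof}

\section{Optimal Modulus Theorem}

\begin{theorem}[Optimal Modulus Theorem]\label{thm:final}
Fix \(K>1\). Suppose that \(D=d/(n\eps)^2\le1\), and let
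\begin{equation}
M=\begin{cases}
\sqrt{\eps^2n^3/d}, & d\le n\eps^2,\\[2pt]
\eps^2n^2/d, & n\eps^2\le d\le n^2\eps^2 .
\end{cases}
\end{equation}
Among \(\eps\)-private protocols with error at most \(KD\), let \(B^*\) be the least cost, and let \(m^*\) be the least modulus of a protocol over \(\Z_m^d\). There is a constant \(C_K\), depending only on \(K\), such that
\begin{equation}
|B^*-d\log_2M|\le C_K\,d,\qquad\frac{M}{C_K}\le m^*\le C_K\,M\sqrt{\ln(e/D)} .
\end{equation}
The same bounds hold if the privacy requirement is dropped.
\end{theorem}

\begin{proof}
Substituting \eqref{eq:D} into \eqref{eq:M} shows that \(M=M(n,D)\). Since \(M(n,KD)\ge M/K\), Theorem~\ref{thm:lower} gives \(|G|\ge(cM/K)^d\) for every protocol with error at most \(KD\), private or not. This proves both lower bounds. Theorems~\ref{thm:privacy} and~\ref{thm:accuracy}, with \(\eta=\min\{1/2,K-1\}\), prove both upper bounds.
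\end{proof}

\section{Results}

The preceding theorems describe the cost of Gaussian accuracy in three ranges of the dimension:

\begin{itemize}
\item \textbf{Low Dimension, \(d\le n\eps^2\) (Theorem~\ref{thm:final}):} The optimal number of bits per coordinate is
\[
\underbrace{\tfrac12\log_2(1/D)}_{\text{describing the answer}}+\underbrace{\tfrac12\log_2n}_{\text{aggregation}}+\ \mathcal{O}(1).
\]
The middle term of \eqref{eq:KLS} is the largest in this range, so the modulus of \cite{Kairouz2021} is optimal up to its logarithmic factors.

\item \textbf{High Dimension, \(n\eps^2\le d\le n^2\eps^2\) (Theorem~\ref{thm:final}):} The optimal number of bits per coordinate is
\[
\log_2(1/D)+\mathcal{O}(1),
\]
which is twice the counting bound. For a fixed target error, a constant modulus suffices however large \(n\) and \(d\) are, whereas \eqref{eq:KLS} is at least \(n\).

\item \textbf{High Noise, \(1\le n^2\eps^2\le d\) (Theorem~\ref{thm:high}):} With a small constant bias and error \(\mathcal{O}(D)\), the optimal total cost is \(\Theta(n^2\eps^2)\) bits.
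\end{itemize}

In the first two ranges, Theorem~\ref{thm:privacy} gives the parameter \(\eps/\sqrt\theta\) when only a fraction \(\theta\ge\eta\) of the clients is honest. Equal shares of continuous Gaussian noise give the same parameter.

\section{Conclusions}

We have determined the communication cost of private mean estimation under secure aggregation up to a constant number of bits per coordinate. Three consequences follow:

\begin{enumerate}
\item \textbf{The Cost of Aggregation:} Receiving the data only through a group sum adds \(\frac12\log_2\min\{n,1/D\}+\mathcal{O}(1)\) bits per coordinate to the length of the answer, for the best choice of group and encoders.

\item \textbf{The Cost of Privacy:} Privacy at essentially the level of the Gaussian mechanism with the same error adds only \(\mathcal{O}(1)\) further bits per coordinate.

\item \textbf{The Choice of Noise:} A small Laplace component lets concentrated privacy be calibrated to the updates before rounding, even when almost all rounded coordinates are zero.
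\end{enumerate}

The constants have not been optimized. We do not know whether the factor \(\sqrt{\ln(e/D)}\) is needed for the particular groups \(\Z_m^d\), or whether several adaptive rounds of aggregation can lower the total cost.

\section{List of Symbols and Parameters}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
\(n,\ d\) & Number of clients and dimension\\
\(\eps\) & Privacy parameter\\
\(D\) & Target mean squared error\\
\(M(n,D)\) & The quantity \(\min\{\sqrt{n/D},1/D\}\)\\
\(G,\ m\) & Aggregation group and modulus\\
\(\omega\) & All seeds, together with a random order of the clients\\
\(\Hon\) & Set of honest clients\\
\(\Ren_\alpha\) & R\'enyi divergence of order \(\alpha\)\\
\(\Sk(\mu),\ \DL(a)\) & Skellam and discrete Laplace laws\\
\(\lfloor z\rceil\) & Unbiased randomized rounding of \(z\)\\
\(\Phi,\ P_z\) & Skellam--Laplace kernel and its translate by \(z\)\\
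\(\lambda\) & Log-likelihood ratio of a unit shift\\
\(\kappa,\ Q,\ \chi\) & Scale, rotation and homomorphism of the encoder\\
\(\eta\) & Tolerance, and least protected fraction of honest clients\\
\hline
\end{tabular}
\end{center}

\end{document}
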